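# Sharp NL-PAC Floors: Exact Minimax Risk without Target Blindness and Optimal Certificates from Sampled Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model that judges inputs against a written specification often leaves several labels plausible. In the NL-PAC framework of Anahtarci (2026), the resulting minimax risk is known exactly when the target is admissible almost everywhere and supervision is blind to it. We remove both restrictions. For nonatomic input distributions, we find the minimax risk over the whole tolerance class under every channel of finite capacity. For general distributions the same formula holds up to an explicit collision term. We then determine how accurately this value can be certified from $Q$ sampled decodings. A single audit, valid for every model and any number of labels, has a radius of order $\mathbb E\min\{1,\sqrt{\log(4/\delta)/Q}\,/\Delta(X)\}$ at confidence $1-\delta$, where $\Delta$ is the distance from the decoding probabilities to the admissibility threshold. For every prescribed distribution of $\Delta$, this order is minimax optimal among all adaptive audits.

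## 1 Introduction

A rubric given to a language-model judge seldom settles every case. Anahtarci (2026) measures what it leaves open by calling a label *admissible* when the judge decodes it with probability at least $\tau$. The main theorem of that paper (Theorem 3.5) concerns targets that are admissible almost everywhere. If $k(x)$ labels are admissible at $x$ and the law of the supervision does not depend on the target, the minimax risk is
$$V^\star=\mathbb E[1-1/k(X)].$$

Three questions remain. For targets that may be inadmissible on a mass below $\zeta$, the risk is only placed in $[V^\star,V^\star+\zeta]$. The effect of informative supervision is left as future work. Finally, when the judge can only be sampled, the certificate for $V^\star$ needs a separate bound on the mass of inputs near the threshold, and its optimality is not addressed.

We answer all three. With $C$ labels, the risk is governed by
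$$V_\zeta=\min_{0\le\lambda\le1}\left\{\lambda\zeta+\mathbb E\left[1-\frac1{k(X)}+\Big(1-\frac{k(X)}C\Big)\Big(\frac1{k(X)}-\lambda\Big)_+\right]\right\}.\tag{1}$$
Our audit of $V_\zeta$ spends $Q$ calls, counts the number $N$ of inputs it has finished, and reports the radius $16\sqrt{Q\log(4/\delta)}/N$. Inputs near the threshold slow the audit down by just enough to make this radius valid.

**Contributions.**

1. **Exact value.** For nonatomic $P$, the minimax risk over the tolerance class is $V_\zeta$ under every channel of finite capacity $B$. Theorem 3.1 treats general $P$ and contains the earlier theorem as the case $\zeta=B=0$.
2. **Price of information.** On countable input spaces and at $\zeta=0$, we find the least risk that a given capacity permits (Proposition 3.3).
3. **Certification.** One audit covers all $V_\zeta$ simultaneously. It needs no margin assumption, and its constants are absolute (Theorem 4.2).
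4. **Optimality.** A lower bound matches its radius for every margin profile, in both $Q$ and $\delta$, with no logarithmic gap (Theorem 4.4).

For example, suppose a fraction $\xi$ of the inputs lies within $\xi$ of the threshold, for each small $\xi$. At fixed confidence, the earlier certificate needs order $\varepsilon^{-4}\log(C/\varepsilon)$ calls to reach radius $\varepsilon$. Ours needs order $\varepsilon^{-2}\log^2(1/\varepsilon)$, which is optimal.

**Adjacent literatures.** Certification amounts to estimating how often an unobserved probability exceeds a threshold. Three lines of work are closest.

Lin et al. (2026) solve this problem when every input receives the same number of samples. Their intervals are valid for every distribution and adapt to a polynomial margin $\xi^\alpha$. Their rates show that equal allocation costs $\varepsilon^{-2-2/\alpha}$ calls, up to a logarithm.

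In nested simulation, Giles and Haji-Ali (2019) combine the sequential refinement of Broadie et al. (2011) with multilevel Monte Carlo. They reach root-mean-square error $\varepsilon$ at cost $O(\varepsilon^{-2}\log^2\varepsilon)$ under a bounded-density assumption; see also Haji-Ali et al. (2022). The preprint arXiv:2612.41514 studies minimax inference with a related estimator under a polynomial margin condition and a hard budget. In the portion we have seen, its interval radius is an error bound over the assumed class. We therefore claim no priority for the polynomial rates as estimation rates. Our contribution is the optimal rate for an arbitrary margin profile, attained by one interval that needs no assumption on the profile.

Lee and Valiant (2021) find the optimal adaptive cost when a known gap separates all probabilities from the threshold. We assume no gap.

**Relation to classical theory.** Theorem 3.1 joins a least-favorable-prior calculation to a no-free-lunch argument (Devroye, 1982) and to the information bound of Russo and Zou (2016) and Xu and Raginsky (2017). Proposition 3.3 is a rate–distortion calculation of the classical kind (Berger, 1971). The audit takes random levels from Rhee and Glynn (2015), and horizon-dependent early stopping from Lai (1988) and Giles and Haji-Ali (2019). Its new ingredient is Lemma 4.1(a), which bounds a test's error probability by its expected cost at every input.

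**Scope of the guarantee.** All statements concern a fixed model, prompt, threshold and input distribution. We report no experiments and make no claim about human readings.

**Roadmap.** Section 2 sets up the problem, Section 3 computes the risk, Section 4 certifies it, and Section 5 discusses limitations. Appendix B contains the deferred proofs.

## 2 Setup and Tolerance Geometry

### 2.1 Targets and supervision channels

Fix $\tau\in(0,1/2)$ and a label set $\mathcal Y$ of size $2\le C<\infty$. A *configuration* consists of an input distribution $P$ on $\mathcal X$ and a measurable decoding law $\pi(\cdot\mid x)$ on $\mathcal Y$. Put
$$A(x)=\{y:\pi(y\mid x)\ge\tau\},\qquad k(x)=|A(x)|,\qquad w_j=P(k(X)=j).$$
Following Anahtarci (2026), we assume that $A(x)$ is nonempty almost everywhere. After a change on a null set, it is nonempty everywhere. Logarithms are natural.

**Definition 2.1 (Target classes).** For $0<\zeta<1/2$, the *tolerance class* $\mathcal F_\zeta$ consists of the measurable $f:\mathcal X\to\mathcal Y$ with $P(f(X)\notin A(X))<\zeta$. The *core* $\mathcal F_0$ consists of those for which this probability is zero.

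A *channel* assigns to each target $f$ a law for the learner's entire data $S$. A learner turns $S$ and an independent seed into a jointly measurable classifier $H$. With $d_P(f,g)=P(f(X)\ne g(X))$, the minimax risk is
$$R(\mathcal F_\zeta)=\inf_{\text{learners}}\ \sup_{f\in\mathcal F_\zeta}\mathbb E_f\,d_P(H,f).$$

**Definition 2.2 (Capacity and collision mass).** The *capacity* $B$ of a channel on $\mathcal F_\zeta$ is the supremum of the mutual information $I(F;S)$ over random targets $F$ taking finitely many values in $\mathcal F_\zeta$. The *collision mass* $\chi$ is the infimum of $\sum_iP(E_i)^2$ over finite measurable partitions of $\mathcal X$.

A target-blind channel has $B=0$. A sample of $m$ independent inputs from $P$ has $B\le m\log C$, however its labels depend on the target. For nonatomic $P$ we have $\chi=0$, and on a countable space $\chi=\sum_xP(\{x\})^2$.

### 2.2 The tolerance value

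For $0\le\lambda\le1$, let
$$\phi_\lambda(k)=1-\frac1k+\Big(1-\frac kC\Big)\Big(\frac1k-\lambda\Big)_+=\max\Big\{1-\frac1k,\ 1-\frac1C-\lambda\Big(1-\frac kC\Big)\Big\}.$$
Thus (1) reads $V_\zeta=\min_\lambda\{\lambda\zeta+\mathbb E\phi_\lambda(k(X))\}$.

**Lemma 2.3 (Water-filling and stability).**

(a) We have
$$V_\zeta=\max\Big\{\mathbb E\Big[1-\frac{1-s_{k(X)}}{k(X)}\Big]:\ 0\le s_k\le1-\frac kC,\ \ \mathbb E s_{k(X)}\le\zeta\Big\}.$$
In particular, $V_\zeta=V^\star+\zeta$ whenever $0\le\zeta\le w_1(1-1/C)$.

(b) For $2\le i\le C$ and every $\lambda$, we have $0\le\phi_\lambda(i)-\phi_\lambda(i-1)\le\frac1{i(i-1)}$.

*Proof.* (a) Write $k=k(X)$. For feasible $s$ and any $\lambda$,
$$\mathbb E\Big[1-\frac{1-s_k}k\Big]=\mathbb E\Big[1-\frac1k+s_k\Big(\frac1k-\lambda\Big)\Big]+\lambda\mathbb Es_k\le\mathbb E\phi_\lambda(k)+\lambda\zeta .$$
If $\sum_iw_i(1-i/C)\le\zeta$, equality holds for $s_i=1-i/C$ and $\lambda=0$. Otherwise let $j$ be least with $\sum_{i\le j}w_i(1-i/C)>\zeta$. Take $s_i=1-i/C$ for $i<j$ and $s_i=0$ for $i>j$, and choose $s_j$ so that $\mathbb Es_k=\zeta$. Equality then holds for $\lambda=1/j$. When $\zeta\le w_1(1-1/C)$, all the tolerance is spent at $k=1$, which gives $V^\star+\zeta$.

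(b) The second expression for $\phi_\lambda(k)$ is nondecreasing in $k$. The first shows that $\phi_\lambda(k)-(1-1/k)$ is nonincreasing. ∎

## 3 Risk Floors and Exact Minimax Values for General Channels

### 3.1 The exact value over the tolerance class

**Theorem 3.1 (Minimax risk without target blindness).** For every configuration, every $\zeta\in[0,1/2)$ and every channel of capacity $B<\infty$ on $\mathcal F_\zeta$,
$$V_\zeta-\sqrt{\frac{B\chi}2}-\frac54\sqrt\chi\;\mathbf 1\{\zeta>0\}\ \le\ R(\mathcal F_\zeta)\ \le\ V_\zeta .$$
A learner that ignores its data achieves the upper bound. In particular, $R(\mathcal F_\zeta)=V_\zeta$ when $P$ is nonatomic, and also when $\zeta=B=0$.

*Proof sketch; full proof in Appendix B.1.* The learner mixes the uniform laws on $A(x)$ and on $\mathcal Y$, so that an inadmissible target label costs it at most $\lambda$ extra. The adversary labels the cells of a fine partition independently, leaving $A(x)$ with probability $s_{k(x)}$. A fixed classifier's accuracy then has fluctuations of order $\sqrt\chi$. Data carrying $B$ nats can raise the expected accuracy by at most $\sqrt{B\chi/2}$. ∎

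**Remark 3.2 (Comparison with the earlier bracket).** Let $P$ be nonatomic, $C=3$ and $k\equiv2$. Anahtarci (2026, Corollary 4.8) places the blind risk in $[\frac12,\frac12+\zeta]$. Its value is $\frac12+\frac12\min\{\zeta,\frac13\}$, and this remains the value with any finite number of noiseless labels. The earlier bounds do meet in the special case of a blind channel with nonatomic $P$, $k\le2$ and $w_1\ge2\zeta$.

### 3.2 The price of information

Information does help when $P$ has atoms. Let $\mathcal X$ be countable, with masses $p_x>0$. For $\beta>0$, define
$$r_x=\frac{e^{\beta p_x}}{e^{\beta p_x}+k(x)-1},\qquad\Lambda_x=\log\frac{e^{\beta p_x}+k(x)-1}{k(x)},\qquad B(\beta)=\sum_x(\beta p_xr_x-\Lambda_x).$$

**Proposition 3.3 (Exact capacity–risk curve).** Among channels of capacity at most $B(\beta)$, the least value of $R(\mathcal F_0)$ is
$$\sum_xp_x\,\frac{k(x)-1}{e^{\beta p_x}+k(x)-1}.$$

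*Proof sketch; full proof in Appendix B.1.* The optimal channel reports each $f(x)$ correctly with probability $r_x$, independently over $x$. The converse follows the proof of Theorem 3.1, with the exact moment generating function. ∎

If $k\equiv2$ and $\beta\to0$, then $B(\beta)\sim\beta^2\chi/8$, and the reduction in risk is asymptotic to $\beta\chi/4$. The constant in $\sqrt{B\chi/2}$ is therefore sharp.

## 4 Finite-Sample Certification under Sampled Decoding

The auditor can draw inputs from $P$. A *call* at $x$ returns an independent label from $\pi(\cdot\mid x)$. Fix $\delta\in(0,1)$ and an integer call budget $Q$, and set
$$\ell=\log(4/\delta),\qquad\gamma=\sqrt{\ell/Q}.$$
We assume $Q\ge20\ell$ throughout. The *margin* of an input and the *margin profile* of a configuration are
$$\Delta(x)=\min_y|\pi(y\mid x)-\tau|,\qquad\kappa(\xi)=P(\Delta(X)\le\xi).$$
The function $\kappa$ is the threshold-margin mass of Anahtarci (2026). For any distribution function $\kappa$ on $[0,1]$, define
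$$\Psi_\kappa(\gamma)=\int\min\{1,\gamma/\xi\}\,d\kappa(\xi)=\gamma+\gamma\int_\gamma^1\frac{\kappa(\xi)}{\xi^2}\,d\xi,\tag{2}$$
with $\gamma/0=\infty$.

### 4.1 A test whose cost bounds its error

The *level-$j$ test* at $x$ runs through stages $i=0,\dots,j$. At stage $i$ it extends its sample to $4^i$ labels and forms their empirical law $\hat\pi_i$. It stops if
$$2^i\min_y|\hat\pi_i(y)-\tau|\ge4(j-i),$$
which always holds at $i=j$. On stopping, it returns $\max\{1,\#\{y:\hat\pi_i(y)\ge\tau\}\}$. The level-0 test always returns 1.

Let $e_j(x)$ be the probability that the output differs from $k(x)$, and let $c_j(x)$ be the expected number of calls.

**Lemma 4.1 (Error and cost).** For all $x$ and $j\ge0$:

(a) $e_j(x)\le2\cdot4^{-j}c_j(x)$;

(b) $c_j(x)\le1+5\cdot4^j\min\big\{1,\big(16/(2^j\Delta(x))\big)^{3/2}\big\}$.

*Proof sketch; full proof in Appendix B.2.* Suppose the true margin first meets the boundary with about $b$ stages remaining. Then the expected cost has order $4^{j-b}$, while the error probability is at most $4^{-b}$. ∎

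### 4.2 The margin-free certificate

> **Algorithm 1 (Tolerance-value certificate).**
>
> **Input:** $\tau$, $C$, $\delta$, $Q$.
>
> 1. **Levels.** Let $J$ be the largest integer with $4^J\le Q/(5\ell)$. Put $q_j=2^{-j}$ for $1\le j<J$, and $q_J=2^{1-J}$.
> 2. **Rounds.** In round $n$, draw $X_n\sim P$ and $L_n\sim q$ independently. Run independent tests of levels $L_n$ and $L_n-1$ at $X_n$, with outputs $K_n$ and $K_n'$.
> 3. **Budget.** Halt after $Q$ calls and discard any unfinished round. Let $N$ be the number of finished rounds.
> 4. **Certificate.** Return $\hat\varepsilon=16\sqrt{Q\ell}/N$ and, for each $\zeta$,
> $$\hat V_\zeta=\min_{0\le\lambda\le1}\Big\{\lambda\zeta+\phi_\lambda(1)+\frac1N\sum_{n=1}^N\frac{\phi_\lambda(K_n)-\phi_\lambda(K_n')}{q_{L_n}}\Big\}.$$

**Theorem 4.2 (Validity and radius).** For every configuration, the following hold together with probability at least $1-\delta$:

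(a) *(Validity.)* $|\hat V_\zeta-V_\zeta|\le\hat\varepsilon$ for all $\zeta\in[0,1/2)$.

(b) *(Radius.)* $\hat\varepsilon\le43200\,\Psi_\kappa(\gamma)$.

*Proof sketch; full proof in Appendix B.3.* Let $\bar T$ be the expected cost of a round. By Lemma 4.1(a), a round has second moment $O(\bar T)$ and bias $O(\gamma\bar T)$. Since $N$ has order $Q/\bar T$, both the estimation error and $\hat\varepsilon$ are on the scale $\gamma\bar T$. Lemma 4.1(b) bounds this by a multiple of $\Psi_\kappa(\gamma)$. ∎

For nonatomic $P$, Theorem 3.1 makes $\hat V_\zeta\pm\hat\varepsilon$ a confidence interval for the minimax risk itself, simultaneously over all tolerances and all finite-capacity channels. For general $P$, subtract the collision terms from the lower endpoint.

**Remark 4.3 (Exposed probabilities).** If $k$ is observed exactly at $N$ independent inputs, substitute its empirical law in (1). Lemma 2.3(b) and inequality (T2) of Appendix B give the radius $(1-1/C)\sqrt{\log(2/\delta)/(2N)}$, simultaneously in $\zeta$.

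### 4.3 Optimality for every margin profile

Let $\xi_0=\min\{\tau/2,\,1/2-\tau\}$. Given a distribution function $\bar\kappa$ on $[0,1]$, let $\mathcal M(\bar\kappa)$ be the set of configurations with $\kappa\le\bar\kappa$ on $[0,\xi_0)$. On this set, (2) gives
$$\Psi_\kappa(\gamma)\le\Psi_{\bar\kappa}(\gamma)+\gamma/\xi_0\le(1+1/\xi_0)\Psi_{\bar\kappa}(\gamma).\tag{3}$$

**Theorem 4.4 (Lower bound for adaptive audits).** Let $\delta\le1/10$ and $\zeta\in[0,1/2)$, and let $\bar\kappa$ be arbitrary. Consider any randomized audit that makes at most $Q$ calls and returns an estimate $\tilde V$. It may know $P$ and $\bar\kappa$, and it may choose each queried input adaptively. Then some configuration in $\mathcal M(\bar\kappa)$ satisfies
$$\mathbb P\Big(|\tilde V-V_\zeta|>\frac{(1-2\zeta)\,\xi_0}{20}\,\Psi_{\bar\kappa}(\gamma)\Big)>\delta .$$

*Proof sketch; full proof in Appendix B.4.* Fix the margins and place each input on a random side of the threshold. Compare two priors whose odds at margin $\Delta$ differ by a relative amount of order $\min\{1,\gamma/\Delta\}$. Their values differ by order $\Psi_{\bar\kappa}(\gamma)$. After any history, their predictions for the next call differ by only $O(\gamma)$. ∎

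**Corollary 4.5 (Optimal certification).** Fix $\tau$ and $\zeta$, and let $\delta\le1/10$. The least error achievable with probability $1-\delta$ throughout $\mathcal M(\bar\kappa)$ has order $\Psi_{\bar\kappa}(\gamma)$, with constants independent of $\bar\kappa$, $C$, $Q$ and $\delta$. Algorithm 1 attains this order. In particular:

(a) The exposed-probability rate $O(\sqrt{\ell/Q})$ is achievable as $Q\to\infty$ if and only if $\int\xi^{-1}d\bar\kappa(\xi)<\infty$.

(b) For $\bar\kappa(\xi)=\xi^\alpha$ with fixed $\alpha>0$, the number of calls needed for small error $\varepsilon$ has order
$$\ell\,\varepsilon^{-2/\alpha}\quad(\alpha<1),\qquad\ell\,\varepsilon^{-2}\log^2(1/\varepsilon)\quad(\alpha=1),\qquad\ell\,\varepsilon^{-2}\quad(\alpha>1).$$

*Proof.* Combine Theorems 4.2 and 4.4 with (3). For (a), $\Psi_{\bar\kappa}(\gamma)/\gamma$ increases to $\int\xi^{-1}d\bar\kappa$ as $\gamma\downarrow0$. For (b), formula (2) has order $\gamma^\alpha$, $\gamma\log(e/\gamma)$ and $\gamma$ in the three cases. ∎

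## 5 Discussion and Limitations

**Summary.** The functional $V_\zeta$ determines the risk floor up to collision terms, and $\Psi_\kappa$ determines the optimal accuracy of certifying it from sampled decodings.

**Scope of the guarantees.** The constants are large. Algorithm 1 is uninformative at the 300-call budget used by Anahtarci (2026), so the improvement is in order of growth. Its optimality is worst-case over configurations with a given margin profile. Particular configurations can be easier: with a known gap, Lee and Valiant (2021) gain a further factor when one side of the threshold is rare.

**What the certificate licenses.** A positive floor excludes a uniform risk guarantee over the class. It does not show that the channel is uninformative, because for nonatomic $P$ noiseless labels leave the same floor. In that case the hard targets vary with the sample size, and each fixed target may still be learnable in the limit.

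**Future work.** We have not determined the exact tolerance risk when $P$ has heavy atoms. It also remains to find an audit with practical constants, and one that is optimal at each individual configuration.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $A(x)$, $k(x)$, $C$ | admissible set, its size, number of labels |
| $\mathcal F_\zeta$, $V_\zeta$ | target class and the value (1) |
| $B$, $\chi$ | channel capacity and collision mass |
| $Q$, $\ell$, $\gamma$ | call budget, $\log(4/\delta)$, $\sqrt{\ell/Q}$ |
| $\Delta$, $\kappa$, $\Psi_\kappa$ | margin, margin profile, the rate (2) |

## Appendix B: Deferred Proofs and Supporting Statements

Besides Hoeffding's lemma, we use four standard inequalities.

- **(T1) Donsker–Varadhan.** For bounded measurable $g$, we have $\mathbb Eg(U,W)\le I(U;W)+\log\mathbb Ee^{g(U',W)}$, where $U'$ is a copy of $U$ independent of $W$.
- **(T2) Massart (1990).** The empirical distribution function of $n$ independent draws from $F$ satisfies $\mathbb P(\sqrt n\|F_n-F\|_\infty\ge t)\le2e^{-2t^2}$ for $t>0$.
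- **(T3) Ville** (see Howard et al., 2020). A nonnegative supermartingale started at 1 ever reaches $a>0$ with probability at most $1/a$.
- **(T4) Bretagnolle–Huber** (see Tsybakov, 2009). For laws $\mathsf M,\mathsf M'$ and any event $E$, we have $\mathsf M(E)+\mathsf M'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathsf M\|\mathsf M')}$.

### B.1 Proofs for the minimax values

**Proof of Theorem 3.1.** *Achievability.* Let $\lambda$ attain the minimum in (1). Using one uniform seed and the quantile transform, predict at $x$ from the law
$$\nu_x(y)=\frac{(1-\lambda k(x))_+}C+\min\Big\{\lambda,\frac1{k(x)}\Big\}\mathbf 1\{y\in A(x)\}.$$
An admissible label has probability $1-\phi_\lambda(k(x))$. Any other label has probability at least $1-\phi_\lambda(k(x))-\lambda$. The risk against $f\in\mathcal F_\zeta$ is therefore at most $\mathbb E\phi_\lambda(k(X))+\lambda\zeta=V_\zeta$.

*Step 1 (a random labeling).* Fix $\chi'>\chi$. Choose a finite partition into cells $E_i$, of masses $p_i$, with $\sum_ip_i^2\le\chi'$. Refinement cannot increase this sum, so we may assume that $A$ is constant on each cell.

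Let $s$ be the maximizer in Lemma 2.3(a). Give the cells independent labels $G_i$. On a cell with $k$ admissible labels, each admissible label has probability $(1-s_k)/k$, and each other label, if any, has probability $s_k/(C-k)$. Call the resulting labeling $G$. Since $s_k\le1-k/C$, the admissible labels are the most likely ones. Hence
$$\sum_ip_i\max_y\mathbb P(G_i=y)=1-V_\zeta.\tag{4}$$

*Step 2 (repair).* If $\zeta=0$, then $G\in\mathcal F_0$ almost surely, and we put $F=G$. Otherwise let $U$ be the mass on which $G$ is inadmissible. Then $\mathbb EU\le\zeta$ and $\operatorname{Var}U\le\chi'/4$.

Reset inadmissible cells to admissible labels, in a fixed order, until the inadmissible mass is below $\zeta$. This defines $F\in\mathcal F_\zeta$. Before the last reset the inadmissible mass was at least $\zeta$, so $d_P(F,G)\le(U-\zeta)_++\max_ip_i$. Consequently,
$$\mathbb Ed_P(F,G)\le\tfrac12\mathbb E|U-\mathbb EU|+\sqrt{\chi'}\le\tfrac54\sqrt{\chi'}.\tag{5}$$

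*Step 3 (information).* Run any learner with target $F$, and put $W_{i,y}=P(E_i\cap\{H=y\})$. Data processing gives $I(G;W)\le I(F;S)\le B$. Also $1-d_P(H,G)=\sum_iW_{i,G_i}$.

Let $G'$ be an independent copy of $G$. Given $W$, the variables $W_{i,G_i'}$ are independent and lie in $[0,p_i]$. By (4), their sum has mean at most $1-V_\zeta$. Hoeffding's lemma and (T1) give, for every $\beta>0$,
$$1-\mathbb Ed_P(H,G)\le1-V_\zeta+\frac B\beta+\frac{\beta\chi'}8 .$$
Taking the infimum over $\beta$ yields $\mathbb Ed_P(H,G)\ge V_\zeta-\sqrt{B\chi'/2}$.

The worst-case risk is at least $\mathbb Ed_P(H,F)\ge\mathbb Ed_P(H,G)-\mathbb Ed_P(F,G)$. Apply (5) when $\zeta>0$, and let $\chi'\downarrow\chi$. ∎

**Proof of Proposition 3.3.** The sums converge because $0\le\Lambda_x\le\beta p_x$.

*Achievability.* Independently for each $x$, let the channel report $y\in A(x)$ with probability proportional to $\exp(\beta p_x\mathbf 1\{y=f(x)\})$. This law has divergence $\beta p_xr_x-\Lambda_x$ from the uniform law on $A(x)$. For every $f\in\mathcal F_0$, the data thus have divergence $B(\beta)$ from one fixed product law. The capacity is therefore at most $B(\beta)$. Copying the reports has risk $\sum_xp_x(1-r_x)$, which is the stated value.

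*Lower bound.* Fix a finite set $E\subseteq\mathcal X$. Let $F(x)$ be independent and uniform on $A(x)$ for $x\in E$, and a fixed admissible label elsewhere. For any channel of capacity at most $B(\beta)$ and any learner, (T1) gives
$$\beta\,\mathbb E\sum_{x\in E}p_x\mathbf 1\{H(x)=F(x)\}\le B(\beta)+\sum_{x\in E}\Lambda_x\le\beta\sum_xp_xr_x.$$
The risk is at least $\sum_xp_x(1-r_x)-P(E^c)$. Let $E$ increase to $\mathcal X$. ∎

### B.2 Proof for the sequential test

**Proof of Lemma 4.1.** Fix $x$ and $j$, and regard all $4^j$ labels as drawn in advance. Index the stages by $d=j-i$, so that the test runs from $d=j$ down to $d=0$. Put $u_d=2^{j-d}\Delta(x)$ for all $d\ge0$, and
$$G_d=2^{j-d}\max_y|\hat\pi_{j-d}(y)-\pi(y\mid x)|\qquad(0\le d\le j).$$
After ordering the labels, each label probability is a difference of two values of a distribution function. So (T2) gives, for $t\ge0$,
$$\mathbb P(G_d\ge t)\le2e^{-t^2/2}\le2e^{(\log4)^2/2}4^{-t}\le6\cdot4^{-t}.\tag{6}$$

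The stopping statistic at stage $d$ is within $G_d$ of $u_d$. This gives the first two of the following implications:

- Stopping at $d$ requires $G_d\ge4d-u_d$.
- Continuing past $d$ requires $G_d\ge u_d-4d$.
- Stopping at $d$ with a wrong output requires $G_d\ge4d+u_d$.

For the third, some label has its true and empirical probabilities on opposite sides of $\tau$, so their distances to $\tau$ add.

Let $b\ge0$ be the least integer with $u_{b+1}\le4b+2$. If $b\ge1$, then $u_b>4b-2$, and hence
$$u_d>8b-4\qquad(0\le d<b).\tag{7}$$

*Step 1 (lower bound on cost).* Stopping at $d=b+1+t$ with $t\ge0$ requires $G_d\ge2+4t$. By (6), these events have total probability at most $\frac6{16}\cdot\frac{256}{255}<\frac12$. Outside them, the test makes at least $4^{j-b}$ calls. Thus $c_j(x)\ge\frac124^{j-b}$.

*Step 2 (error).* We claim that $e_j(x)\le4^{-b}$. This is trivial for $b=0$, so let $b\ge1$. An error at $d=b+t$ with $t\ge0$ requires $G_d\ge4b+4t$. By (7), an error at $d<b$ requires $G_d\ge4b+4d$. Summing (6) over both ranges gives
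$$e_j(x)\le12\cdot\tfrac{256}{255}\cdot256^{-b}\le4^{-b}.$$
Together with Step 1, this proves (a).

*Step 3 (upper bound on cost).* Stopping at $d=j$ costs one call. Stopping at $d\ge b-1$ costs at most $4^{j-b+1}$ calls. Stopping at $d=b-1-t<j$ with $t\ge1$ requires continuing past $b-t$, which by (7) forces $G_{b-t}\ge4t$. Hence
$$c_j(x)\le1+4^{j-b+1}\Big(1+6\sum_{t\ge1}4^t256^{-t}\Big)\le1+5\cdot4^{j-b}.$$

We have $2b+1\le4\cdot2^{b/3}$, by inspection for $b\le4$ and then by induction, since $11/9<2^{1/3}$. It follows that
$$2^j\Delta(x)=2^{b+1}u_{b+1}\le2^{b+2}(2b+1)\le16\cdot2^{4b/3}.$$
So $4^{-b}\le\min\{1,(16/(2^j\Delta(x)))^{3/2}\}$, which proves (b). ∎

### B.3 Proof for the audit

**Proof of Theorem 4.2.** Extend the rounds to an infinite i.i.d. sequence. Let $T_n$ be the cost of round $n$, and put $\Sigma_n=T_1+\dots+T_n$ and $\bar T=\mathbb ET_1$. Then $N=\max\{n:\Sigma_n\le Q\}$. The choice of $J$ gives $J\ge1$ and
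$$\sqrt5\,\gamma\le2^{-J}<2\sqrt5\,\gamma,\qquad T_n\le\tfrac544^J\le M:=\frac Q{4\ell}.$$
In particular, $N\ge\lfloor4\ell\rfloor\ge5$.

*Step 1 (reduction to tail probabilities).* For $2\le i\le C$, put
$$t_i=P(k(X)\ge i),\qquad Z_{n,i}=\frac{\mathbf 1\{K_n\ge i\}-\mathbf 1\{K_n'\ge i\}}{q_{L_n}},\qquad\hat t_i=\frac1N\sum_{n\le N}Z_{n,i}.$$
The weights $\omega_i=[(1-1/C)\,i(i-1)]^{-1}$ sum to one. Write
$$\phi_\lambda(k)=\phi_\lambda(1)+\sum_{i=2}^C\big(\phi_\lambda(i)-\phi_\lambda(i-1)\big)\mathbf 1\{k\ge i\}.$$
By Lemma 2.3(b), the objectives defining $\hat V_\zeta$ and $V_\zeta$ differ by at most $\sum_i\omega_i|\hat t_i-t_i|$ at every $\lambda$. Hence
$$\sup_\zeta|\hat V_\zeta-V_\zeta|\le\sum_i\omega_i|\hat t_i-t_i|.\tag{8}$$

*Step 2 (bias and second moment).* Let $e_j$ and $c_j$ be the $P$-averages of $e_j(x)$ and $c_j(x)$. Then $\bar T=\sum_{j=1}^Jq_j(c_j+c_{j-1})$.

The level-0 test returns 1, so $\mathbb EZ_{1,i}$ telescopes to the probability that the level-$J$ test returns at least $i$. Lemma 4.1(a) and the inequality $1/q_j\le4^jq_j$ give
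$$|\mathbb EZ_{1,i}-t_i|\le e_J\le2^{-J}q_Jc_J\le2\sqrt5\,\gamma\bar T,\tag{9}$$
$$\mathbb EZ_{1,i}^2\le\sum_{j=1}^J\frac{e_j+e_{j-1}}{q_j}\le\sum_{j=1}^Jq_j(2c_j+8c_{j-1})\le8\bar T.\tag{10}$$

*Step 3 (fluctuations).* Let $\theta=\gamma/4$, so that $|\theta Z_{n,i}|\le\theta2^J\le1$. Since $e^u\le1+u+\frac34u^2$ on $[-1,1]$, inequality (10) gives
$$\mathbb E\exp\{\pm\theta(Z_{1,i}-\mathbb EZ_{1,i})\}\le e^{6\theta^2\bar T}.$$
Put $Y_{n,i}=\sum_{r\le n}(Z_{r,i}-\mathbb EZ_{r,i})$. Then $e^{-6n\theta^2\bar T}\sum_i\omega_i\cosh(\theta Y_{n,i})$ is a nonnegative supermartingale started at 1. By (T3), it stays below $e^\ell/2$ with probability at least $1-\delta/2$. On that event, $\cosh u\ge e^{|u|}/2$ and Jensen's inequality give
$$\sum_i\omega_i|Y_{n,i}|\le6n\theta\bar T+\ell/\theta\qquad\text{for all }n.\tag{11}$$

*Step 4 (number of rounds).* On $[0,1]$ we have $e^{-u}\le1-(1-e^{-1})u$ and $e^u\le1+(e-1)u$. Therefore
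$$\exp\frac{(1-e^{-1})n\bar T-\Sigma_n}M\qquad\text{and}\qquad\exp\frac{\Sigma_n-(e-1)n\bar T}M$$
are supermartingales. By (T3), both stay below $e^\ell$ with probability at least $1-\delta/2$. Evaluate the first at $N$ and the second at $N+1\le\frac65N$. Since $\ell M=Q/4$ and $\Sigma_N\le Q<\Sigma_{N+1}$, we obtain $(1-e^{-1})N\bar T\le\frac54Q$ and $\frac65(e-1)N\bar T\ge\frac34Q$. Thus
$$Q/3\le N\bar T\le2Q.\tag{12}$$

*Step 5 (validity).* With probability at least $1-\delta$, both (11) and (12) hold. Combine them with (8) and (9), and use $\ell/\gamma=\gamma Q=\sqrt{Q\ell}$:
$$\sup_\zeta|\hat V_\zeta-V_\zeta|\le\Big(2\sqrt5+\frac32\Big)\gamma\bar T+\frac{4\ell}{\gamma N}\le(4\sqrt5+7)\frac{\sqrt{Q\ell}}N\le\hat\varepsilon .$$
This proves (a).

*Step 6 (radius).* On the same event, (12) gives $\hat\varepsilon\le48\gamma\bar T$. A round runs the level-$j$ test with probability at most $2^{1-j}$. With $a=16/\Delta(x)$, Lemma 4.1(b) yields
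$$\mathbb E[T_1\mid X_1=x]\le4+10\sum_{j=0}^J2^j\min\{1,(a/2^j)^{3/2}\}.$$
The sum is at most $2^{J+1}\le1/\gamma$. Splitting it at $2^j=a$ also bounds it by $2a+a/(1-2^{-1/2})\le88/\Delta(x)$. The conditional cost is therefore at most $900/\max\{\gamma,\Delta(x)\}$. Averaging gives $\gamma\bar T\le900\,\Psi_\kappa(\gamma)$, which proves (b). ∎

### B.4 Proof for the audit lower bound

**Proof of Theorem 4.4.** Put $a=\xi_0\gamma/2$, $\rho=1/2-\zeta$ and $\Psi=\Psi_{\bar\kappa}(\gamma)$. The error level in the theorem is $r=\rho\xi_0\Psi/10$.

*Step 1 (configurations).* Let $P$ be uniform on $(0,1]$, divided into $n$ equal cells. Write $\bar\kappa^{-1}(u)=\inf\{\xi\ge0:\bar\kappa(\xi)\ge u\}$, and set
$$g(u)=\min\{\xi_0,\max\{a,\bar\kappa^{-1}(u)\}\},\qquad\Delta_i=g(i/n),\qquad\eta_i=\frac a{2\Delta_i}\le\frac12 .$$
Given signs $\sigma\in\{-1,1\}^n$, put $\pi(1\mid x)=\tau+\sigma_i\Delta_i$ on cell $i$, and give the remaining probability to label 2.

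Then $\pi(1\mid x)\in[\tau/2,1/2]$. Label 2 is admissible, and every label other than 1 is at distance at least $\xi_0$ from the threshold. So the margin on cell $i$ is $\Delta_i$. For $\xi<\xi_0$, the inequality $\Delta_i\le\xi$ implies $i/n\le\bar\kappa(\xi)$. All these configurations therefore lie in $\mathcal M(\bar\kappa)$.

Let $w$ be the fraction of positive signs, so that $w_2=w$ and $w_1=1-w$. If $w\le2\rho$, Lemma 2.3(a) gives $V_\zeta=\zeta+w/2$.

*Step 2 (separation).* Under the prior $\Pi_\pm$, take the signs independent with $\mathbb P(\sigma_i=1)=\rho(1\pm\eta_i)$. Since $g$ is monotone, the average of the $\eta_i$ converges as $n\to\infty$ to
$$\bar\eta=\int_0^1\frac a{2g(u)}\,du\ge\frac12\int\min\{1,a/\xi\}\,d\bar\kappa(\xi)\ge\frac{\xi_0\Psi}4 .$$
By Chebyshev's inequality, $w$ converges in probability to $\rho(1\pm\bar\eta)<2\rho$. Let $v=\zeta+\rho/2$. Since $\rho\bar\eta/2\ge\rho\xi_0\Psi/8>r$,
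$$\Pi_+(V_\zeta>v+r)\to1,\qquad\Pi_-(V_\zeta<v-r)\to1.\tag{13}$$

*Step 3 (information per call).* Let $\mathsf M_\pm$ be the law of the audit's seed and transcript under $\Pi_\pm$. Fix a history, and suppose the next call falls in cell $i$.

The likelihood of the history factors over cells. The posterior log-odds of $\sigma_i$ thus equal its prior log-odds plus a term common to both priors. With $\eta_i'=\eta_i\rho/(1-\rho)\le\eta_i$, the two posterior log-odds differ by
$$\log\frac{1+\eta_i}{1-\eta_i}+\log\frac{1+\eta_i'}{1-\eta_i'}\le4\eta_i\log3\le4.4\,\eta_i,$$
by convexity on $[0,1/2]$.

The logistic function is $\frac14$-Lipschitz. The two predictive probabilities $p_\pm$ of label 1 therefore differ by at most $2\Delta_i\cdot1.1\eta_i=1.1a$. Both lie in $[\tau/2,1/2]$, so the divergence contributed by this call is at most
$$\frac{(p_+-p_-)^2}{p_-(1-p_-)}\le\frac{5a^2}\tau .$$
The chain rule, with $\xi_0\le\tau/2$ and $\xi_0\le1/6$, gives
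$$\mathrm{KL}(\mathsf M_+\|\mathsf M_-)\le\frac{5Qa^2}\tau=\frac{5\xi_0^2\ell}{4\tau}\le\frac{5\ell}{48}.$$

*Step 4 (testing).* By (T4), one of $\mathsf M_+(\tilde V\le v)$ and $\mathsf M_-(\tilde V>v)$ is at least $\frac14(\delta/4)^{5/48}$. This exceeds $\frac32\delta$ when $\delta\le1/10$, for every $n$. By (13), for large $n$ the probability of $|\tilde V-V_\zeta|>r$ exceeds $\delta$ under one of the two priors. It therefore exceeds $\delta$ for some fixed $\sigma$. ∎

## Appendix C: Further Related Work

**Robust zero–one decisions.** Fathony et al. (2016) and Mazuelas et al. (2023) study minimax classification over uncertainty sets of distributions. Lemma 2.3(a) is a small game of that kind. Theorem 3.1 transfers its value to deterministic targets, a strict tolerance constraint and informative supervision.

**Functionals of latent means.** Brennan et al. (2020) give conservative estimates of the mass above a threshold. Wang et al. (2022) compare online and offline sampling for quantiles and related functionals. Nguyen (2027) treats convex outer functions under adaptive sampling, and Liu (2027) treats Wasserstein loss. The last two also use hidden signs in their lower bounds. Theorem 4.4 applies the method of two fuzzy hypotheses (Tsybakov, 2009), with a tilt inversely proportional to the margin.
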